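# An elementary comparison of projections onto a geodesic covariance family

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance matrix can be fitted within a geodesic family by minimizing the natural distance, or by minimizing either direction of the Kullback–Leibler divergence, one of which gives maximum likelihood. Musolas, Smith, and Marzouk showed that the three estimates differ only at second order in the distance from the data to the family. We give a short, self-contained proof based on one trace identity and the scalar function $e^x-1-x$. It uses no formula for the derivative of a spectral function or of the matrix logarithm, and no convexity of the natural distance. It also gives a global bound in every dimension: if the data lie at distance $r$ from the family, then each Kullback–Leibler estimate lies within $e^r-1-r$ of the natural projection.

## 1. Introduction

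Parametric covariance estimation requires a family of candidate matrices and a rule for choosing among them. Musolas, Smith, and Marzouk [7] take as the family a geodesic through two positive-definite "anchor" matrices, and they compare three rules: natural projection, I-projection, and reverse I-projection (Gaussian maximum likelihood). Their main result [7, Theorems 4.2 and 4.3] is that the estimates differ by $O(\epsilon^2)$ when the sample covariance lies at distance $\epsilon$ from the family. The two I-projections deviate from natural projection by opposite second-order terms.

The proof in [7] has several layers. Three optimality equations are derived from Lewis's formula for derivatives of spectral functions [5]. Uniqueness of natural projection comes from a second-derivative computation, through an integral representation of the derivative of the matrix logarithm. Two further lemmas address continuity, and the comparison is then obtained by implicit differentiation.

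We instead write the divergence as a nonnegative combination of values of $\psi(x)=e^x-1-x$. Since $\psi'(x)=x+\psi(x)$, the likelihood equation splits into a linear part and a remainder. The linear part vanishes at the natural projection. The remainder is bounded by the divergence being minimized, which is of second order. The same sum yields the one fact we need about the natural distance, and I-projection follows by a change of sign.

Several ingredients are classical. Weighting pairs of eigenvalues by squared inner products of eigenvectors is the device behind Klein's inequality, and it is a standard way to expand Bregman matrix divergences [3, 4]. Lemma A.1 is the exponential metric increasing property [1], [2, Theorem 6.1.4]. That property and the orthogonality characterization of nearest points go back to Mostow [6]; see [9] for a recent account. The usual proof of the property differentiates the matrix exponential and integrates along a path, and ours is a discrete version that needs neither step. Summing square roots of symmetrized divergences along a subdivided curve is also how Nielsen [8] approximates Fisher–Rao distances.

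The contributions of this note are: (1) a short proof of both comparison theorems of [7], together with the uniqueness and optimality results on which they rest; and (2) a nonasymptotic bound on the difference between the estimates. Beyond elementary calculus and linear algebra, we use only the smoothness of the matrix logarithm and, for higher derivatives, the implicit function theorem for one scalar equation. Two misprints in the original statements are corrected in Remark 4.3.

Section 2 fixes notation and records the trace identity. Section 3 characterizes the three estimates, and Section 4 compares them. Section 5 concludes, and Appendix A contains two deferred proofs.

## 2. Tools for comparing the estimates

Section 2.1 recalls the geometry, Section 2.2 states the estimation problems, and Section 2.3 reduces traces to scalar sums.

### 2.1. The positive-definite cone

Let $\mathbf S_+(n)$ be the set of real symmetric positive-definite $n\times n$ matrices. We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. For $A,B\in\mathbf S_+(n)$, the natural distance and the geodesic are
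$$
d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F,\qquad
\varphi_{A\to B}(t)=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}=A(A^{-1}B)^t .
$$
The metric at $A$ is $g_A(X,Y)=\operatorname{tr}(XA^{-1}YA^{-1})$, and the tangent vector at $A$ pointing to $B$ is $\underline B=A^{1/2}\log(A^{-1/2}BA^{-1/2})A^{1/2}$. We also set
$$
K(A,B)=2D_{KL}\bigl(N(0,A)\,\|\,N(0,B)\bigr)=\operatorname{tr}(B^{-1}A)-\log\det(B^{-1}A)-n .
$$
Both $d$ and $K$ depend only on the eigenvalues of $A^{-1}B$. They are therefore unchanged when the same congruence is applied to both arguments.

### 2.2. Estimation in a geodesic family

Fix anchors $A_1\ne A_2$ and a target $C$ in $\mathbf S_+(n)$, and write $\varphi=\varphi_{A_1\to A_2}$.

**Problem 2.1 (Reverse I-projection).** Find $\hat t\in\mathbb R$ minimizing $K(C,\varphi(t))$.

**Problem 2.2 (I-projection).** Find $\check t\in\mathbb R$ minimizing $K(\varphi(t),C)$.

**Problem 2.3 (Natural projection).** Find $t^*\in\mathbb R$ minimizing $d(\varphi(t),C)$.

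If $C=\frac1q\sum_{k=1}^q y_ky_k^\top$, the Gaussian log-likelihood is a constant minus $\frac q2K(C,\varphi(t))$. Problem 2.1 is then maximum likelihood estimation.

To vary the distance from the target to the family, we use the targets $C_\epsilon=\varphi_{A_1\to C}(\epsilon)$ for $\epsilon\in\mathbb R$. Put
$$
L=\log(A_1^{-1/2}A_2A_1^{-1/2}),\qquad S=\log(A_1^{-1/2}CA_1^{-1/2}).
$$
Congruence by $A_1^{-1/2}$ turns $\varphi(t)$ into $e^{tL}$ and $C_\epsilon$ into $e^{\epsilon S}$. By definition,
$$
\|L\|_F=d(A_1,A_2)>0,\qquad \|S\|_F=d(A_1,C),\qquad \operatorname{tr}(LS)=g_{A_1}(\underline C,\underline{A_2}).
$$

### 2.3. Reduction to scalar sums

Let $X=\sum_i x_iu_iu_i^\top$ and $Y=\sum_j y_jv_jv_j^\top$ be orthonormal eigendecompositions of symmetric matrices, and let $w_{ij}=(u_i^\top v_j)^2\ge0$. Multiplying out gives, for any functions $f$ and $h$,
$$
\operatorname{tr}\bigl(f(X)h(Y)\bigr)=\sum_{i,j}w_{ij}f(x_i)h(y_j). \tag{2.1}
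$$
Let $\psi(x)=e^x-1-x\ge0$. Applying (2.1) term by term, we obtain
$$
\|Y-X\|_F^2=\sum_{i,j}w_{ij}(y_j-x_i)^2,\qquad
K(e^Y,e^X)=\sum_{i,j}w_{ij}\,\psi(y_j-x_i). \tag{2.2}
$$

## 3. Properties of the three estimation problems

We now show that each problem has exactly one solution, and we characterize it. The only supporting result is the inequality $\|\log A-\log B\|_F\le d(A,B)$, which is derived from (2.2) in Lemma A.1.

**Proposition 3.1 (Natural projection).** *Problem 2.3 has a solution. The value $t=0$ is a solution if and only if $\operatorname{tr}(LS)=0$, and it is then the only one.*

*Proof.* The function $D(t)=d(e^{tL},e^S)^2$ is differentiable, because the logarithm is smooth on $\mathbf S_+(n)$. By Lemma A.1,
$$
D(t)\ \ge\ \|S-tL\|_F^2\ =\ D(0)-2t\operatorname{tr}(LS)+t^2\|L\|_F^2 .
$$
Thus $D(t)\to\infty$ as $|t|\to\infty$, and a minimizer exists. The two sides touch at $t=0$, so $D'(0)=-2\operatorname{tr}(LS)$, which must vanish if $0$ is a minimizer. Conversely, if $\operatorname{tr}(LS)=0$, the inequality gives $D(t)>D(0)$ for all $t\ne0$. ∎

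Since $\varphi(\tau)^{-1}\varphi(\tau+1)=A_1^{-1}A_2$, taking $\varphi(\tau)$ and $\varphi(\tau+1)$ as anchors merely replaces $\varphi(t)$ by $\varphi(\tau+t)$. Any minimizer can therefore be moved to $0$. Hence $t^*$ is always unique, and there is no loss of generality in assuming $t^*=0$.

**Proposition 3.2 (The two I-projections).** *For every target $C_\epsilon$, Problems 2.1 and 2.2 have unique solutions $\hat t(\epsilon)$ and $\check t(\epsilon)$. They are, respectively, the unique roots of*
$$
\operatorname{tr}\bigl((e^{\epsilon S}e^{-tL}-I)L\bigr)=0,\qquad
\operatorname{tr}\bigl((e^{tL}e^{-\epsilon S}-I)L\bigr)=0. \tag{3.1}
$$
*Both are real-analytic in $\epsilon$, and*
$$
\check t(\epsilon)=-\hat t(-\epsilon). \tag{3.2}
$$

*Proof.* Let $\ell_i$ and $s_j$ be the eigenvalues of $L$ and $S$, and let $w_{ij}$ be the weights of the pair $(L,S)$. By (2.2), the objective of Problem 2.1 is
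$$
F_\epsilon(t)=\sum_{i,j}w_{ij}\,\psi(\epsilon s_j-t\ell_i).
$$
Some $w_{ij}\ell_i$ is nonzero because $L\neq0$. Hence $F_\epsilon''>0$, and $F_\epsilon(t)\to\infty$ as $|t|\to\infty$. The minimizer is therefore the unique root of
$$
-F_\epsilon'(t)=\sum_{i,j}w_{ij}\,\ell_i\,(e^{\epsilon s_j-t\ell_i}-1)=0. \tag{3.3}
$$
By (2.1), this is the first equation in (3.1). The root is analytic in $\epsilon$ by the implicit function theorem, since $F_\epsilon''>0$.

By (2.2) again, the objective of Problem 2.2 is $F_{-\epsilon}(-t)$. This gives (3.2) and the remaining claims. ∎

These two propositions contain the optimality conditions of [7, Propositions 3.3–3.5], which we record for completeness. The proof is in Appendix A, and the result is not used in Section 4.

**Corollary 3.3 (Optimality and orthogonality).** *Let $R(t)=e^{tL}$, let $e^L=U\Lambda U^\top$ be an orthogonal eigendecomposition, and let $Z=U^\top e^SU$. The solutions for the target $C$ are characterized by*
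$$
\operatorname{tr}\bigl(\log(Z\Lambda^{-t^*})\log\Lambda\bigr)=0,\quad
\operatorname{tr}\bigl((Z\Lambda^{-\hat t}-I)\log\Lambda\bigr)=0,\quad
\operatorname{tr}\bigl((\Lambda^{\check t}Z^{-1}-I)\log\Lambda\bigr)=0.
$$
*Equivalently, the curve $R$ is $g$-orthogonal to $\underline{e^S}$ at $R(t^*)$, to $e^S-R(\hat t)$ at $R(\hat t)$, and to $e^{-S}-R(-\check t)$ at $R(-\check t)$, respectively.*

## 4. Local and global comparison of the projections

Assume now that $A_1$ is the member of the family nearest to $C$. Let $t^*(\epsilon)$ be the natural projection parameter of $C_\epsilon$, and define
$$
\hat\Delta t(\epsilon)=\hat t(\epsilon)-t^*(\epsilon),\qquad
\check\Delta t(\epsilon)=\check t(\epsilon)-t^*(\epsilon).
$$
Under the normalization $d(A_1,C)=1$, the distance from $C_\epsilon$ to the family will be $|\epsilon|$, as in [7]. The proofs do not need this normalization.

The next two results are Theorems 4.2 and 4.3 of [7], with the bound (4.3) added.

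**Theorem 4.1 (Natural projection against the two I-projections).** *Let $e^L=U\Lambda U^\top$ and $e^S=V\Sigma V^\top$ be orthogonal eigendecompositions. For every $\epsilon\in\mathbb R$, we have $t^*(\epsilon)=0$, and the two differences are uniquely determined by*
$$
\operatorname{tr}\Bigl(\bigl(U^\top V\Sigma^{\epsilon}V^\top U\Lambda^{-\hat\Delta t(\epsilon)}-I\bigr)\log\Lambda\Bigr)=0, \tag{4.1}
$$
$$
\operatorname{tr}\Bigl(\bigl(\Lambda^{\check\Delta t(\epsilon)}U^\top V\Sigma^{-\epsilon}V^\top U-I\bigr)\log\Lambda\Bigr)=0. \tag{4.2}
$$
*They satisfy*
$$
\max\bigl\{|\hat\Delta t(\epsilon)|,\ |\check\Delta t(\epsilon)|\bigr\}\ \le\ \frac{\|L\|_2}{\|L\|_F^2}\,\psi\bigl(|\epsilon|\,\|S\|_F\bigr). \tag{4.3}
$$
*In particular, both vanish and are continuous at $\epsilon=0$, and*
$$
\hat\Delta t'(0)=\check\Delta t'(0)=0=g_{A_1}(\underline C,\underline{A_2}).
$$

*Proof.* Proposition 3.1 gives $g_{A_1}(\underline C,\underline{A_2})=\operatorname{tr}(LS)=0$. Applied with $\epsilon S$ in place of $S$, it then gives $t^*(\epsilon)=0$. Equations (4.1) and (4.2) are (3.1) written in the basis $U$.

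Write $\hat t=\hat t(\epsilon)$ and $z_{ij}=\epsilon s_j-\hat t\ell_i$. By (2.1),
$$
\sum_{i,j} w_{ij}\ell_iz_{ij}=\epsilon\operatorname{tr}(LS)-\hat t\,\|L\|_F^2=-\hat t\,\|L\|_F^2 .
$$
Substituting $e^z-1=z+\psi(z)$ in (3.3) therefore yields the exact identity
$$
\hat t\,\|L\|_F^2=\sum_{i,j}w_{ij}\,\ell_i\,\psi(z_{ij}). \tag{4.4}
$$
Since $\psi\ge0$ and $\hat t$ minimizes $F_\epsilon$,
$$
\frac{|\hat t|\,\|L\|_F^2}{\|L\|_2}\ \le\ F_\epsilon(\hat t)\ \le\ F_\epsilon(0)\ =\ \sum_j\psi(\epsilon s_j)\ \le\ \psi\bigl(|\epsilon|\,\|S\|_F\bigr).
$$
The last step uses the power series of $\psi$ and $\sum_j|s_j|^k\le\|S\|_F^k$ for $k\ge2$. By (3.2), the same bound holds for $\check t$. This proves (4.3), whose right side is $O(\epsilon^2)$, and the claims at $\epsilon=0$ follow. ∎

**Theorem 4.2 (The two I-projections against each other).** *For every $i\ge0$,*
$$
\hat\Delta t^{(i)}(0)=(-1)^{i+1}\,\check\Delta t^{(i)}(0).
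$$
*The difference $\hat t-\check t$ is an even analytic function of $\epsilon$, and*
$$
\hat t(\epsilon)-\check t(\epsilon)=\hat\Delta t''(0)\,\epsilon^2+O(\epsilon^4),\qquad
\hat\Delta t''(0)=\frac{\operatorname{tr}(S^2L)}{d(A_1,A_2)^2}. \tag{4.5}
$$

*Proof.* Since $t^*(\epsilon)=0$, the relation between the derivatives is (3.2) differentiated $i$ times. Also, $\hat t(\epsilon)-\check t(\epsilon)=\hat t(\epsilon)+\hat t(-\epsilon)$ is twice the even part of $\hat t$, which gives the expansion.

By (4.3), $z_{ij}=\epsilon s_j+O(\epsilon^2)$, so $\psi(z_{ij})=\frac12\epsilon^2s_j^2+O(\epsilon^3)$. Now (4.4) and (2.1) give
$$
\hat t(\epsilon)\,\|L\|_F^2=\tfrac12\epsilon^2\operatorname{tr}(S^2L)+O(\epsilon^3),
$$
which identifies $\hat\Delta t''(0)$. ∎

The bound (4.3) has a form that does not involve the parameterization. Let $r$ be the distance from any target to the family. Since $d(\varphi(t),\varphi(t'))=|t-t'|\,\|L\|_F$ and $\|L\|_2\le\|L\|_F$,
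$$
d\bigl(\varphi(\hat t),\varphi(t^*)\bigr)\le e^r-1-r,\qquad
d\bigl(\varphi(\check t),\varphi(t^*)\bigr)\le e^r-1-r. \tag{4.6}
$$
In particular, the three estimates coincide when the target belongs to the family.

**Remark 4.3 (Two misprints, and sharpness).** In [7, Theorem 4.2], the exponents of $\Lambda$ in (4.1) and (4.2) are printed with the opposite signs, so that the equations there describe $t^*-\hat t$ and $t^*-\check t$. In [7, Theorem 4.3], the denominator in (4.5) is printed without the square.

One example confirms both corrections. Take $n=2$, $A_1=I$, $L=I$, and $S=\operatorname{diag}(1,-1)/\sqrt2$. Then $t^*(\epsilon)=0$, and direct minimization gives
$$
\hat t(\epsilon)=\log\cosh(\epsilon/\sqrt2)=\epsilon^2/4+O(\epsilon^4).
$$
The printed equation gives the negative of this function. Moreover, $\hat\Delta t''(0)=1/2$, while $\operatorname{tr}(S^2L)=1$ and $d(A_1,A_2)=\sqrt2$. In this example the right side of (4.3) is $\epsilon^2/4+O(|\epsilon|^3)$, so the bound is attained to leading order.

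## 5. Conclusions

The comparison of the three projections rests on three short facts. Natural projection is characterized by $\operatorname{tr}(LS)=0$. Under that condition, the likelihood equation becomes (4.4), whose right side is controlled by the minimal divergence. The two directions of the divergence are exchanged by $(t,\epsilon)\mapsto(-t,-\epsilon)$.

The bounds (4.6) also hold for minimizers over any family that contains the whole geodesic through each pair of its members: apply them to the geodesic through the two estimates. The tree-structured families of [7, Section 5] need not have this property, and we make no claim about them.

## Appendix A. Technical results

**Lemma A.1 (Exponential metric increasing property).** *For all $A,B\in\mathbf S_+(n)$, we have $\|\log A-\log B\|_F\le d(A,B)$.*

*Proof.* Since $x^2\le e^x+e^{-x}-2=\psi(x)+\psi(-x)$, the formulas (2.2) give, for all $P,Q\in\mathbf S_+(n)$,
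$$
\|\log P-\log Q\|_F^2\ \le\ K(P,Q)+K(Q,P)\ =\ \operatorname{tr}(P^{-1}Q+Q^{-1}P-2I).
$$
Let $H=\log(A^{-1/2}BA^{-1/2})$ and $P_k=A^{1/2}e^{kH/m}A^{1/2}$ for $k=0,\dots,m$, so that $P_0=A$ and $P_m=B$. Each $P_k^{-1}P_{k+1}$ is similar to $e^{H/m}$. For each consecutive pair, the right side above therefore equals $\|2\sinh(H/(2m))\|_F^2$. The triangle inequality for the Frobenius norm gives
$$
\|\log A-\log B\|_F\ \le\ \bigl\|2m\sinh\bigl(H/(2m)\bigr)\bigr\|_F .
$$
As $m\to\infty$, the right side tends to $\|H\|_F=d(A,B)$. ∎

*Proof of Corollary 3.3.* Put $W(\tau)=e^{-\tau L/2}e^Se^{-\tau L/2}$. Congruence by $e^{-\tau L/2}$ sends the pair $(e^{(\tau+t)L},e^S)$ to $(e^{tL},W(\tau))$. Apply Proposition 3.1 with $\log W(\tau)$ in place of $S$, and apply (3.1) with $\epsilon=1$. The three solutions are then characterized by $\operatorname{tr}(XL)=0$, where $X$ is, respectively,
$$
\log W(t^*),\qquad W(\hat t)-I,\qquad W(\check t)^{-1}-I.
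$$
These are the stated equations, because $Z\Lambda^{-t}=\Lambda^{t/2}U^\top W(t)U\Lambda^{-t/2}$ and $\Lambda^{t/2}$ commutes with $\log\Lambda$.

At any point $P$ of the curve $R$, the velocity is $P^{1/2}LP^{1/2}$, and
$$
g_P(P^{1/2}XP^{1/2},\,P^{1/2}LP^{1/2})=\operatorname{tr}(XL).
$$
Take $P=R(t^*)$, $R(\hat t)$, and $R(-\check t)$, with the corresponding $X$. Then $P^{1/2}XP^{1/2}$ equals $\underline{e^S}$, $e^S-R(\hat t)$, and $e^{-S}-R(-\check t)$, respectively. ∎
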